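# A Short Proof of the Optimal Order Error Bound for Ill-Posed Hammerstein Type Equations with Monotone Nonlinear Part

Claude

*Autonomous unpublished manuscript*

## Abstract

George and Kunhanandan (2010) approximate a solution $\hat x$ of $KF(x)=y$, with $K$ linear and $F$ monotone, by Tikhonov regularization of the linear part followed by a Newton iteration. They obtain an error bound of optimal order from majorizing sequences and a stopping rule. We prove this bound by showing, with one induction, that the iterates never leave a small ball about $\hat x$. We keep their source condition on $F(\hat x)$, their adaptive parameter choice on a sufficiently long grid, and their accuracy requirement on the initial guess. Their nonlinearity condition is weakened to continuity of $F'$ at $\hat x$. For small noise levels the bound holds for every iterate, so no stopping rule is needed.

**Mathematics Subject Classification:** 65J20, 65J15, 47J06

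**Keywords:** Hammerstein type equation, Monotone operator, Newton iteration, Balancing principle

## 1 Introduction

Let $X,Y$ be real Hilbert spaces, let $K:X\to Y$ be bounded and linear, and let $F:D(F)\subset X\to X$ be monotone, that is, $\langle F(x)-F(u),x-u\rangle\ge0$ for $x,u\in D(F)$. Our subject is the recovery of a solution $\hat x$ of

$$KF(x)=y \tag{1}$$

from data $y^\delta$ with $\|y-y^\delta\|\le\delta$.

The method of George and Kunhanandan [5] has two stages. First $F(\hat x)$ is approximated by

$$z_\alpha^\delta=(K^*K+\alpha I)^{-1}K^*y^\delta, \tag{2}$$

where $\alpha=\alpha_k$ is selected by the rule of Pereverzev and Schock [10]. Then, with $z=z_{\alpha_k}^\delta$ and an initial guess $x_0$, the equation

$$H(x):=F(x)+x-x_0-z=0 \tag{3}$$

is treated by the iteration

$$x_{n+1}=x_n-(I+F'(u_n))^{-1}H(x_n). \tag{4}$$

The choice $u_n=x_n$ gives Newton's method, and $u_n=x_0$ gives the modified Newton method. We allow any $u_n\in\{x_0,\dots,x_n\}$. The main result of [5], Theorem 5.3 there, states that under a source condition and for a sufficiently accurate $x_0$,

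$$\|x_{n_k}-\hat x\|=\mathcal O(\psi^{-1}(\delta)). \tag{5}$$

Here $n_k$ is a stopping index and $\psi$ is determined by the source condition.

Earlier, the same splitting had been studied in [6] and [4] for operators with boundedly invertible derivative. Later, Argyros and George [1] gave a Newton–Tikhonov analysis with sharper majorizing sequences. The monotone case was taken up again in [11] for a modified Newton method and in [2] for a cubically convergent one.

The proof of (5) in [5] constructs a majorizing sequence, deduces that $(x_n)$ converges to a zero of $H$, and compares that zero with $\hat x$. It then chooses $n_k$ to control the remaining iteration error. We show that all four steps can be omitted. Subtracting $\hat x$ from (4) gives, near $\hat x$,

$$\|x_{n+1}-\hat x\|\le\tfrac12\|x_n-\hat x\|+\|x_0-\hat x\|+\|z-F(\hat x)\|,$$

and (5) follows by induction once the last two terms are bounded. The argument uses neither the solvability of (3) nor the convergence of (4), and it covers both iterations at once.

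Comparing iterates directly with the exact solution is an established idea. It is used for the iterated Lavrentiev method of Bakushinsky and Smirnova [3] and Mahale and Nair [9], of which the Newton form of (4) is the constant-parameter analogue. A recent instance is [12, Lemma 3.3], where a Lipschitz condition and a source condition on $x_0-\hat x$ lead to a quadratic recursion. The idea also underlies the classical analysis of Newton's method with errors in the function [8, Chapter 5]. Our contribution is to observe that, in its simplest linear form, it replaces the whole nonlinear analysis behind (5).

Section 2 lists the assumptions and proves the estimate for the linear stage. Section 3 contains the induction, and Section 4 deduces the main theorem. Section 5, which the main theorem does not use, recovers the convergence estimates of [5] from a single inequality. Section 6 describes the resulting algorithm.

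## 2 Preparatory Results

**Assumption 2.1** *For some $r>0$, the open ball $B:=B_r(\hat x)$ lies in $D(F)$, the operator $F$ is Fréchet differentiable on $B$, and $F'$ is continuous at $\hat x$ in the operator norm.*

The next condition is imposed throughout [5]. We use it only in Section 5.

**Assumption 2.2** *There is $k_0>0$ such that, for all $x,u\in B$ and $w\in X$, one can write $[F'(x)-F'(u)]w=F'(u)\Phi$ with some $\Phi\in X$ satisfying $\|\Phi\|\le k_0\|x-u\|\|w\|$.*

This condition gives $\|F'(x)-F'(u)\|\le k_0\|F'(u)\|\|x-u\|$. Hence the continuity required in Assumption 2.1 follows from the hypotheses of [5].

**Assumption 2.3** *We have $F(\hat x)=\varphi(K^*K)v$ for some $v\in X$. Here $\varphi$ is continuous and strictly increasing on an interval $[0,a]$ with $a\ge\|K\|^2$, $\varphi(0)=0$, and for some constant $c_\varphi$,*

$$\frac{\alpha\varphi(\lambda)}{\lambda+\alpha}\le c_\varphi\varphi(\alpha),\qquad 0\le\lambda\le a,\quad 0<\alpha\le a.$$

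Put $M:=\max\{1,c_\varphi\|v\|\}$. By (1) and (2),

$$z_\alpha^\delta-F(\hat x)=-\alpha(K^*K+\alpha I)^{-1}\varphi(K^*K)v+(K^*K+\alpha I)^{-1}K^*(y^\delta-y).$$

The spectral theorem, Assumption 2.3 and the inequality $\sqrt\lambda/(\lambda+\alpha)\le1/\sqrt\alpha$ therefore give

$$\|z_\alpha^\delta-F(\hat x)\|\le M\varphi(\alpha)+\frac{\delta}{\sqrt\alpha},\qquad 0<\alpha\le a. \tag{6}$$

### 2.1 A priori choice of the parameter

From now on $0<\delta\le\sqrt a\,\varphi(a)$. Let $\alpha_\delta\in(0,a]$ be the solution of $\sqrt\alpha\,\varphi(\alpha)=\delta$. With $\psi(\lambda):=\lambda\sqrt{\varphi^{-1}(\lambda)}$ we have

$$\tau:=\psi^{-1}(\delta)=\varphi(\alpha_\delta)=\frac{\delta}{\sqrt{\alpha_\delta}},$$

and $\tau\to0$ as $\delta\to0$. Thus $\psi^{-1}(\delta)$ is the order that (6) yields when $\varphi$ is known. This is the optimal order referred to in [5].

### 2.2 An adaptive choice of the parameter

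Fix $\mu>1$. For $0\le i\le N$ put $\alpha_i=\mu^{2i}\delta^2$ and $z_i=z^\delta_{\alpha_i}$, so that $\delta/\sqrt{\alpha_i}=\mu^{-i}$. Call $i$ *admissible* if

$$\|z_i-z_j\|\le4\mu^{-j}\qquad\text{for all } 0\le j\le i. \tag{7}$$

Let $k$ be the largest admissible index. The grid must be long enough, in the sense that

$$\alpha_\delta\le\mu^2\alpha_N,\qquad\text{equivalently}\qquad\mu^{-N-1}\le\tau. \tag{8}$$

This holds, for example, if $\alpha_N\ge a$. It is used tacitly in [5], in the inequality $\alpha_\delta\le\alpha_{l+1}$ that precedes Theorem 5.2 there.

The following argument is the standard one for the balancing principle (see [10, 7]).

**LEMMA 2.4** *Let Assumption 2.3 and (8) hold, and let $M\tau\le1$. Then*

$$\mu^{-k}\le\mu M\tau,\qquad\|z_k-F(\hat x)\|\le6\mu M\tau.$$

**Proof.** Let $m\in\{0,\dots,N\}$ be the largest index with $\mu^{-m}\ge M\tau$. Then $\mu^{-m}\le\mu M\tau$, by maximality if $m<N$ and by (8) if $m=N$.

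For $j\le m$ we have $\delta/\sqrt{\alpha_j}\ge\tau$, so $\alpha_j\le\alpha_\delta$ and $M\varphi(\alpha_j)\le M\tau\le\mu^{-j}$. Hence (6) gives $\|z_j-F(\hat x)\|\le2\mu^{-j}$. By the triangle inequality every $i\le m$ is admissible, so $k\ge m$. Consequently $\mu^{-k}\le\mu^{-m}$ and

$$\|z_k-F(\hat x)\|\le\|z_k-z_m\|+\|z_m-F(\hat x)\|\le6\mu^{-m}.\qquad\square$$

## 3 An Invariant Ball

For $u\in B$ write $R(u):=I+F'(u)$. Monotonicity gives $\langle F'(u)w,w\rangle\ge0$ for all $w\in X$. By the Lax–Milgram theorem, $R(u)$ is invertible and

$$\|R(u)^{-1}\|\le1. \tag{9}$$

By Assumption 2.1 we can fix $0<\rho<\min\{1,r\}$, depending only on $F$, $\hat x$ and $r$, such that

$$\|F(x)-F(\hat x)-F'(u)(x-\hat x)\|\le\tfrac12\|x-\hat x\|\qquad\text{for } x,u\in\overline{B_\rho(\hat x)}. \tag{10}$$

Indeed, for small $\rho$ the definition of the derivative gives this inequality for $u=\hat x$ with constant $\frac14$, and continuity gives $\|F'(u)-F'(\hat x)\|\le\frac14$.

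**LEMMA 3.1** *Let Assumption 2.1 hold, and let $x_0,z\in X$ satisfy*

$$\varepsilon:=\|x_0-\hat x\|+\|z-F(\hat x)\|\le\rho/2.$$

*Then the iteration (4) is well defined, and $\|x_n-\hat x\|\le2\varepsilon$ for all $n\ge0$.*

**Proof.** The bound holds for $x_0$. Suppose it holds for $x_0,\dots,x_n$. Then $x_n,u_n\in\overline{B_\rho(\hat x)}$, so $x_{n+1}$ is defined, and (4) can be rewritten as

$$R(u_n)(x_{n+1}-\hat x)=(x_0-\hat x)+(z-F(\hat x))-\big[F(x_n)-F(\hat x)-F'(u_n)(x_n-\hat x)\big].$$

By (9) and (10), $\|x_{n+1}-\hat x\|\le\varepsilon+\frac12\|x_n-\hat x\|\le2\varepsilon$. $\square$

## 4 Error Bounds Under Source Conditions

As in [5, (42)], the initial guess is required to satisfy

$$\|x_0-\hat x\|\le c\,\mu^{-k} \tag{11}$$

with a constant $c$ independent of $\delta$. Put $C:=2(c+6)\mu M$.

**THEOREM 4.1** *Let Assumptions 2.1 and 2.3, (8) and (11) hold, and let $\delta$ be so small that $C\psi^{-1}(\delta)\le\rho$. Then the iteration (4) with $z=z^\delta_{\alpha_k}$ is well defined, and*

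$$\|x_n-\hat x\|\le C\,\psi^{-1}(\delta)\qquad\text{for all } n\ge0.$$

**Proof.** Since $M\tau\le C\tau\le\rho<1$, Lemma 2.4 applies. Together with (11) it gives $2\varepsilon\le2(c+6)\mu M\tau=C\tau\le\rho$. Now apply Lemma 3.1. $\square$

### 4.1 Stopping index

The index used in [5] is $n_k=\min\{n:q^n\le\mu^{-k}\}$, with a parameter $q<1$ taken from the majorizing sequence. Setting $n=n_k$ in Theorem 4.1 gives (5) as $\delta\to0$, which is [5, Theorem 5.3]. Any other index serves equally well. We also obtain [5, Theorem 5.2] without its additional term $q^n\eta/(1-q)$, and the corresponding statements for the modified Newton method.

**REMARK 4.2** The smallness of $\delta$ loses nothing in comparison with [5]. The argument there needs the iterates to lie in $B$, where its assumptions on $F$ apply. For such iterates and $C\psi^{-1}(\delta)>\rho$, we trivially have $\|x_n-\hat x\|<r\le(rC/\rho)\,\psi^{-1}(\delta)$.

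**REMARK 4.3** Condition (11) is strong. By Lemma 2.4 it makes the error of $x_0$ itself $\mathcal O(\psi^{-1}(\delta))$, so (5) says that the iteration preserves this accuracy. Such a condition cannot be avoided. For $F=I$ and $n\ge1$,

$$x_n-\hat x=\tfrac12(x_0-\hat x)+\tfrac12(z-F(\hat x)),$$

so the iterates attain the rate only if $x_0$ does.

The same example shows that (8) cannot simply be dropped. If $N=0$, then (11) permits $x_0=\hat x\pm e$ with $\|e\|=c$, and one of the two signs gives $\|x_n-\hat x\|\ge c/2$.

## 5 Quadratic and Linear Convergence

The estimates of [5, Theorems 3.3 and 4.2] are no longer needed for (5), but they are of independent interest. We derive them here by a condensed form of the Kantorovich type reasoning in [5].

In this section Assumptions 2.1 and 2.2 hold, $z\in X$ and $x_0\in B$ are arbitrary, and $\eta>0$ satisfies $\|R(x_0)^{-1}H(x_0)\|\le\eta$. We state explicitly the inclusion of the relevant balls in $B$, which is tacit in [5]. By monotonicity,

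$$\|x-x'\|\le\|H(x)-H(x')\|\qquad\text{for } x,x'\in D(F), \tag{12}$$

so $H$ has at most one zero.

**LEMMA 5.1** *For $u,w,x,x'\in B$,*

$$\big\|R(u)^{-1}[H(x')-H(x)-R(w)(x'-x)]\big\|\le k_0\Big(\|w-u\|+\frac{\|x-u\|+\|x'-u\|}2\Big)\|x'-x\|.$$

**Proof.** We have $\|R(u)\xi\|\ge\|F'(u)\xi\|$ for all $\xi\in X$, and these two operators commute. Thus $\|R(u)^{-1}F'(u)\|\le1$, and Assumption 2.2 gives $\|R(u)^{-1}[F'(p)-F'(u)]\|\le k_0\|p-u\|$ for $p\in B$. With $p_t=(1-t)x+tx'$, the expression in square brackets in the lemma equals

$$\int_0^1[F'(p_t)-F'(u)](x'-x)\,dt-[F'(w)-F'(u)](x'-x).$$

It remains to use $\|p_t-u\|\le(1-t)\|x-u\|+t\|x'-u\|$. $\square$

**THEOREM 5.2** *Let $h:=\frac32k_0\eta\le q<1$, $t_n:=\eta\sum_{j=0}^{n-1}h^{2^j-1}$ and $t^*:=\lim t_n$. Suppose $\overline{B_{t^*}(x_0)}\subset B$. Then (4) with $u_n=x_n$ is well defined and converges to the zero $x^*$ of $H$. For all $n\ge0$,*

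$$\|x_{n+1}-x_n\|\le t_{n+1}-t_n,\qquad\|x_n-x^*\|\le t^*-t_n\le\frac{q^n\eta}{1-q},$$

$$\|x_{n+1}-x^*\|\le\frac{k_0}2\|x_n-x^*\|^2.$$

**Proof.** For $n\ge1$ we have $H(x_{n-1})+R(x_{n-1})(x_n-x_{n-1})=0$. Hence Lemma 5.1 with $u=x'=x_n$ and $w=x=x_{n-1}$ gives $\|x_{n+1}-x_n\|\le\frac32k_0\|x_n-x_{n-1}\|^2$, as long as these points lie in $B$. By induction, $\|x_n-x_0\|\le t_n$ and $\|x_{n+1}-x_n\|\le\eta h^{2^n-1}\le\eta q^n$ for all $n$.

Summation gives a limit $x^*\in B$ and the second estimate. Letting $n\to\infty$ in $H(x_n)=R(x_n)(x_n-x_{n+1})$ gives $H(x^*)=0$. The last estimate is Lemma 5.1 with $u=w=x=x_n$ and $x'=x^*$. $\square$

**THEOREM 5.3** *Let $0<\tilde r<1$, $\kappa:=k_0\eta/(1-\tilde r)\le\tilde r$ and $s:=\eta/(1-\kappa)$. Suppose $\overline{B_s(x_0)}\subset B$. Then (4) with $u_n=x_0$ stays in $\overline{B_s(x_0)}$ and converges linearly to the zero $x^*$ of $H$. For all $n\ge0$,*

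$$\|x_{n+1}-x_n\|\le\kappa^n\eta,\qquad\|x_n-x^*\|\le\frac{\kappa^n\eta}{1-\kappa}\le\frac{\tilde r^{\,n}\eta}{1-\tilde r}.$$

**Proof.** By Lemma 5.1 with $u=w=x_0$, the map $x\mapsto x-R(x_0)^{-1}H(x)$ has Lipschitz constant at most $k_0s\le\kappa$ on $\overline{B_s(x_0)}$. It maps this ball into itself, because $\eta+\kappa s=s$. Banach's fixed point theorem gives the assertions. $\square$

**REMARK 5.4** In both cases (12) yields $\|x^*-\hat x\|\le\|H(\hat x)\|\le\|x_0-\hat x\|+\|z-F(\hat x)\|$, which is [5, Theorem 5.1].

## 6 Implementation of the Adaptive Choice Rule

The proof of Lemma 2.4 shows that every $i\le m$ is admissible, and it uses only that $k$ is admissible and $k\ge m$. The search for $k$ may therefore end at the first failure of (7), as it does in [5, Section 6]. Under its hypotheses, Theorem 4.1 then applies to the following procedure.

**Step I.** Choose $\mu>1$ and $N$ with $\mu^{2N}\delta^2\ge a$. Compute $z_0,z_1,\dots$ from (2) until (7) first fails or the grid is exhausted. Let $k$ be the last index that passed.

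**Step II.** Take an initial guess $x_0$ satisfying (11). As in [5], this requires a priori information on $\hat x$.

**Step III.** Perform any number of steps of (4) with $z=z_k$.
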